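# On the limits of type elimination for finite models of two-variable guarded logic with local Presburger constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider GP², the two-variable guarded fragment GF² extended with local Presburger quantifiers. Lu and Tan decide its satisfiability by eliminating types from a graph, and ask for a similar characterisation for finite models. We prove two lower bounds that limit what such a characterisation can achieve.

The main one concerns separating two GP² sentences by a sentence from a prescribed fragment. For every fragment that extends GF² by finitely many linear constraints, we show that elimination decides separability over arbitrary structures, whereas separability over finite structures is undecidable. No constant symbols are used.

The second bound is derived from the known monotone circuit complexity of perfect matching. Consider monotone elimination schemes that decide finite satisfiability for every initial set of types. In the worst case, such a scheme needs doubly exponentially many steps, or steps that handle exponentially many bits, in the number of predicates.

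## 1. Introduction

In this paper we study the finite models of GP². Its quantifiers impose linear constraints on the numbers of neighbours of an element, for example that it has more red neighbours than blue ones. The logic was introduced by Bednarczyk et al. [2] and contains GC², the two-variable guarded fragment with counting quantifiers. Its satisfiability problem is EXP-complete, as shown by Lu and Tan [10] and independently by Bednarczyk and Fiuk [1].

The algorithm of Lu and Tan represents a sentence by a graph of types and deletes the parts that cannot be realised. The models it yields are in general infinite, and they ask for a similar characterisation in the finite. Benedikt, Lu and Tan [4] have since proved that finite satisfiability is also EXP-complete, by solving a global system of linear constraints. Thus the complexity of satisfiability does not distinguish the two semantics. We give two lower bounds that do.

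The first concerns *separation*: is there a sentence in a given fragment that holds in all models of one sentence and in no model of another? Our fragments extend GF² by finitely many linear constraints. Examples are GF² itself and its extensions with counting up to a fixed threshold, counting modulo a fixed number, or majority quantifiers. For each such fragment we show the following.

- Over arbitrary structures, separability of GP² sentences is decidable by elimination (Theorem 4.4).
- Over finite structures it is undecidable, already for GC² sentences, one of which is fixed (Theorem 5.3).

It follows that there is a single GC² sentence whose finite models cannot be imitated, as far as GF² can tell, by the arbitrary models of any GP² sentence (Corollary 5.4).

Intuitively, a finite model satisfies a counting identity for every definable set of elements. When it must also be indistinguishable from a second structure, it splits into layers. The identities then make certain proportions in successive layers behave like the counters of a machine.

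The second bound concerns satisfiability itself. The algorithm of Lu and Tan is monotone, and it remains correct when started on any subset of the types. We give sentences with $O(n)$ predicates for which any scheme for finite satisfiability with these two properties has $2^{2^{\Omega(n)}}$ steps, or has steps handling $2^{\Omega(n)}$ bits (Theorem 6.4).

**Other related work.** The closest work is by Kuijer, Tan, Wolter and Zakharyaschev [9], who study separation by counting-free formulas over arbitrary structures. They prove it undecidable for two-variable logic with counting, and for graded modal logic with inverses, nominals and the universal modality. In the modal case it becomes decidable when inverses or nominals are dropped. We compare the constructions in Section 5.3. Our decision procedure combines the method of [10] with the use of sets of types, as in Jung and Wolter [8] and in [9].

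Linear programming is a standard tool for finite satisfiability with counting [4, 13], and decidability has recently been extended to GP² with unmixed global constraints [3]. For some weaker formalisms, finite reasoning reduces to unrestricted reasoning by reversing cycles [6, 7]. Oliveira and Pudlák [12] studied the gap between linear programs and monotone circuits. The combinatorial work behind Theorem 6.4 is due to Cavalar et al. [5]; our part is the reduction.

**Organisation.** Sections 2 and 3 contain the definitions. We treat separation over arbitrary structures in Section 4 and over finite structures in Section 5. Elimination schemes are treated in Section 6, and Section 7 concludes.

## 2. Presburger arithmetic

A *linear constraint* $\xi(z_1,\dots,z_s)$ compares two linear expressions with coefficients in $\mathbb N$. The comparison is one of $=,\ne,\le,\ge,<,>$, a congruence modulo a constant, or the negation of a congruence. As in [10], constraints are evaluated over $\mathbb N\cup\{\infty\}$. Satisfiability of a Boolean combination of constraints is decidable: after guessing which variables are infinite, we are left with a Presburger formula.

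A *basis* is a finite set $\mathcal F$ of linear constraints that contains $z\ge1$. For $k,k'\in\mathbb N$ we write $k\approx k'$ if

$$\xi(\varepsilon_1k+\delta_1,\dots,\varepsilon_sk+\delta_s)\iff \xi(\varepsilon_1k'+\delta_1,\dots,\varepsilon_sk'+\delta_s)$$

for all $\xi\in\mathcal F$ and all $\varepsilon_i,\delta_i\in\{0,1\}$. Intuitively, $\mathcal F$ cannot tell $k$ similar neighbours from $k'$ of them, even in the presence of one further neighbour.

**Lemma 2.1.** *For every basis there are numbers $1\le m<m'$ with $m\approx m'$ and the following property. If $0\le k\le m$ and $0\le k'\le m'$ satisfy $k\approx k'$ and $m-k\approx m'-k'$, then $k'\in\{0,m'\}$.*

*Proof.* Since $\mathcal F$ is finite, $\approx$ has finitely many classes. Let $m$ be the least number that is equivalent to a different number $m'$. Then $m<m'$, and every number below $m$ is equivalent only to itself. The constraint $z\ge1$ gives $m\ge1$.

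If $k=0$ then $k'=0$, and if $k=m$ then $k'=m'$. Otherwise both $k$ and $m-k$ are below $m$. Hence $k'=k$ and $m'-k'=m-k$, which contradicts $m\ne m'$. ∎

For example, the basis $\{z\ge1,\dots,z\ge t\}$ has $m=t$, and we can take $m'=t+1$.

## 3. The logic GP² and its fragments

Vocabularies are finite and contain only unary and binary predicates. A *guard* is an atom $R(x,y)$ or $R(y,x)$. For a guard $r$, the term $\#_y^r[\varphi]$ denotes the number, in $\mathbb N\cup\{\infty\}$, of elements $y$ satisfying $r\wedge\varphi$. A *local Presburger (LP) quantifier* has the form

$$\xi\big(\#_y^{r_1}[\varphi_1],\dots,\#_y^{r_s}[\varphi_s]\big),$$

where $\xi$ is a linear constraint. The roles of $x$ and $y$ may be exchanged.

Formulas of GP² are built from atoms and equalities by Boolean connectives and LP quantifiers. Sentences are Boolean combinations of expressions $\forall x\,\varphi(x)$. Allowing sentences as subformulas adds nothing, since they can be removed by case distinction.

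For a basis $\mathcal F$, the fragment $\mathrm{GP}^2[\mathcal F]$ uses only constraints $\xi\in\mathcal F$. The basis $\{z\ge1\}$ gives GF², and all the constraints $z\ge t$ together give GC².

**The graph representation.** We recall what we need from [10]. A sentence in *normal form* is

$$\Psi:=\forall x\,\gamma(x)\ \wedge\ \bigwedge_i\forall x\forall y\,\alpha_i(x,y)\ \wedge\ \bigwedge_i\forall x\,\big(q_i(x)\to\mathcal P_i(x)\big).$$

Here $\gamma$ is quantifier-free, $\alpha_i$ is a quantifier-free implication with a premise $R(x,y)\wedge x\ne y$, and $q_i$ is an atom. Each $\mathcal P_i$ is an LP quantifier whose terms have the form $\#_y^{R(x,y)}[x=y]$ or $\#_y^{R(x,y)}[x\ne y]$.

Every sentence $\forall x\,\varphi(x)$ has a computable normal form whose models have exactly the models of $\forall x\,\varphi(x)$ as reducts. It is obtained by naming subformulas and their negations with fresh predicates; cf. [10, Lemma 3.3].

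A *unary type* specifies all atoms on one element, including loops. A *binary type* specifies all atoms $R(x,y)$ and $R(y,x)$ on two distinct elements. The elements are *neighbours* if one of these atoms holds. The *configuration* of a pair of neighbours is the triple $e=(\pi,\eta,\pi')$ of its types, and $\bar e$ is the configuration of the reversed pair.

The vertices of the graph $G_\Psi$ are the unary types that satisfy $\gamma$. Its edges are the configurations between them that satisfy every $\alpha_i$ in both directions.

Let $f$ assign a number in $\mathbb N\cup\{\infty\}$ to each edge leaving $\pi$. We call $f$ a *behaviour* of $\pi$ if an element of type $\pi$ with $f(e)$ neighbours of each configuration $e$ satisfies all the formulas $q_i\to\mathcal P_i$. This is a system of linear constraints on $f$. A structure is a model of $\Psi$ exactly when its types and configurations belong to $G_\Psi$ and the neighbour counts of every element form a behaviour.

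**Separation.** Fix a basis $\mathcal F$ and a vocabulary $\sigma$. Two sentences $\Phi_1,\Phi_2$, over vocabularies containing $\sigma$, are *$(\mathcal F,\sigma)$-separable* if some $\mathrm{GP}^2[\mathcal F]$ sentence over $\sigma$ holds in all models of $\Phi_1$ and in no model of $\Phi_2$. They are *finitely $(\mathcal F,\sigma)$-separable* if the same holds for finite models.

The *depth* of a formula is the nesting depth of its LP quantifiers. For elements $a,b$, possibly of different structures, we write $a\sim_d b$ if they satisfy the same $\mathrm{GP}^2[\mathcal F]$ formulas $\varphi(x)$ over $\sigma$ of depth at most $d$. We call the classes of $\sim_d$ the *$d$-classes*.

**Lemma 3.1.** *The sentences $\Phi_1,\Phi_2$ are not $(\mathcal F,\sigma)$-separable if and only if, for every $d$, some models $\mathcal A_1\models\Phi_1$ and $\mathcal A_2\models\Phi_2$ realise the same $d$-classes. The same holds for finite separability and finite models.*

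*Proof.* By induction on $d$, there are finitely many formulas of depth at most $d$, up to equivalence. So there are finitely many $d$-classes, and each is definable. The set of realised $d$-classes can therefore be described by a sentence, and it determines the truth of all sentences of depth at most $d$.

If the stated models exist for all $d$, no sentence separates. If they do not exist for some $d$, take the disjunction of the descriptions arising from the models of $\Phi_1$. ∎

## 4. Separation over arbitrary structures

We first extend the elimination method to separation. Write both input sentences in disjunctive normal form. They are separable exactly when every disjunct of the first is separable from every disjunct of the second. After adding predicates outside $\sigma$, we may therefore assume that

$$\Phi_i=\Psi_i\wedge\bigwedge_j\exists x\,U_{ij}(x)\qquad(i=1,2),$$

with $\Psi_i$ in normal form. Let $G$ be the disjoint union of $G_{\Psi_1}$ and $G_{\Psi_2}$, which we call its two *sides*.

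### 4.1. Terminology

A *bundle* is a non-empty set $\beta$ of edges of $G$ whose binary types agree on $\sigma$. Its *reverse* is $\bar\beta=\{\bar e:e\in\beta\}$.

A *star* is a pair $(X,\mathfrak B)$. Here $X$ is a set of vertices that meets both sides and whose members agree on $\sigma$, and $\mathfrak B$ is a set of bundles whose edges start in $X$. Intuitively, $X$ lists the types in a set of indistinguishable elements, and each bundle leads to another such set.

A *distribution* for $\pi\in X$ assigns a number $g(\beta,e)\in\mathbb N\cup\{\infty\}$ to every pair with $e\in\beta\in\mathfrak B$. We require that $g(\beta,e)=0$ unless $e$ starts in $\pi$, and that $e\mapsto\sum_\beta g(\beta,e)$ is a behaviour of $\pi$.

A *term* of the star is an expression

$$\delta+\sum_{\beta\in\mathfrak B'}\sum_{e\in\beta}g(\beta,e),\qquad \mathfrak B'\subseteq\mathfrak B,\quad\delta\in\{0,1\},$$

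for which there is a guard $r$ over $\sigma$ with two properties: $r$ holds on all edges of the bundles in $\mathfrak B'$, and if $\delta=1$ then the types in $X$ contain the loop $r(x,x)$. A *test* is a constraint from $\mathcal F$ with a term substituted for each variable.

**Definition 4.1.** A star $(X,\mathfrak B)$ is *consistent* if it has a family of distributions such that:

- all members satisfy the same tests;
- for every $\pi\in X$, some member is a distribution for $\pi$;
- for all $e\in\beta\in\mathfrak B$, some member $g$ has $g(\beta,e)\ge1$.

**Definition 4.2.** A non-empty set of consistent stars is *good* if:

- whenever a bundle occurs in one of its stars, the reverse also occurs in one of its stars;
- every $U_{ij}$ belongs to a type on side $i$ that occurs in one of its stars.

### 4.2. The characterisation of separability

**Lemma 4.3.** *The sentences $\Phi_1,\Phi_2$ are not $(\mathcal F,\sigma)$-separable if and only if there is a good set of stars.*

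*Proof.* **(if)** Fix a family as in Definition 4.1 for each star in a good set. Unfold the set into a forest whose nodes are labelled by stars, with every star occurring. A node labelled $(X,\mathfrak B)$ has exactly one *$\beta$-neighbour* for each $\beta\in\mathfrak B$, and it is the $\bar\beta$-neighbour of that node.

We construct $\mathcal A_i$ over this forest. For every node $t$ and every type $\pi$ of side $i$ in its star, create a root of type $\pi$ lying over $t$. Give it a distribution for $\pi$ from the family.

Now suppose that $a$ lies over $t$ and has distribution $g$. Add fresh children so that, for all $\beta$ and $e$, it has exactly $g(\beta,e)$ neighbours of configuration $e$ over the $\beta$-neighbour of $t$. Its parent, if any, is included in this count. A child created for $(\beta,e)$ receives a distribution $g'$ with $g'(\bar\beta,\bar e)\ge1$ from the family of its own star, so the construction can continue.

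The neighbour counts of every element form a behaviour, and every $U_{ij}$ is realised. Hence $\mathcal A_i\models\Phi_i$.

Any two elements over the same node $t$ satisfy the same $\mathrm{GP}^2[\mathcal F]$ formulas over $\sigma$. We argue by induction on depth. In a term $\#_y^r[\varphi]$, the formula $\varphi$ is a Boolean combination of atoms and of one-variable formulas of smaller depth. Its truth on a pair of neighbours thus depends only on $t$ and the bundle, and its truth on the diagonal depends only on $t$. Consequently an LP quantifier, evaluated over $t$, is a test.

Both structures have elements over every node. They therefore realise the same $d$-classes for all $d$.

**(only if)** For every $d$, choose models of $\Phi_1$ and $\Phi_2$ that realise the same $d$-classes, and let $\mathcal C_d$ be their disjoint union. Fix a non-principal ultrafilter on $\mathbb N$. The phrase "for almost all $d$" refers to it.

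A *point* is a sequence $p=(p_0\supseteq p_1\supseteq\cdots)$, where $p_k$ is a $k$-class. Every element determines a point. A *link from $p$* is a triple $\ell=(p,\nu,q)$, where $q$ is a point and $\nu$ is a binary type over $\sigma$, possibly with all atoms false. We define:

- $X_k(p)$ as the set of vertices $\pi$ such that, for almost all $d$, some element of $\mathcal C_d$ in $p_k$ has type $\pi$;
- $\beta_k(\ell)$ as the set of edges $e$ with $\sigma$-type $\nu$ such that, for almost all $d$, some pair of $\mathcal C_d$ in $p_k\times q_k$ has configuration $e$.

These finite sets decrease with $k$. Let $X(p)$ and $\beta(\ell)$ be their eventual values. A non-empty $X(p)$ meets both sides, because for $d\ge k$ both parts of $\mathcal C_d$ realise the same $k$-classes and there are only finitely many types. The edges of $\beta(p,\nu,q)$ lead from $X(p)$ to $X(q)$, and their reverses form $\beta(q,\bar\nu,p)$.

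*Claim.* Let $X(p)\ne\emptyset$ and let $\ell_0$ be a link from $p$. There is a consistent star $(X(p),\mathfrak B)$ whose bundles have the form $\beta(\ell)$ for links $\ell$ from $p$, and which includes $\beta(\ell_0)$ if that set is non-empty.

To prove the claim, note that the links from $p$ form an inverse limit of finite sets, and hence a compact space. For each link $\ell=(p,\nu,q)$, choose $k(\ell)$ with $\beta_{k(\ell)}(\ell)=\beta(\ell)$, and consider the open set

$$O(\ell)=\{(p,\nu,q'):q'_{k(\ell)}=q_{k(\ell)}\}.$$

If $\ell\ne\ell_0$, take $k(\ell)$ so large that $\ell_0\notin O(\ell)$. Any two of these sets are nested or disjoint. So finitely many of them, necessarily including $O(\ell_0)$, partition the space. Call them $O(\ell_0),\dots,O(\ell_s)$, and let $\mathfrak B$ consist of the non-empty sets $\beta(\ell_i)$.

Choose $K>\max_i k(\ell_i)$ with $X_K(p)=X(p)$. Let $a\in p_K$ be an element of $\mathcal C_d$. A neighbour $b$ of $a$ determines a link from $p$, given by the $\sigma$-type of $(a,b)$ and the point of $b$. Say that $(a,b)$ has *index* $i$ if this link lies in $O(\ell_i)$. For almost all $d$ the following hold, since only finitely many conditions are involved:

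- the types of the elements of $\mathcal C_d$ in $p_K$ are exactly those in $X(p)$;
- for each $i$, the configurations of the pairs of index $i$ are exactly those in $\beta(\ell_i)$.

The second statement uses $\beta_K(\ell_i)=\beta_{k(\ell_i)}(\ell_i)$. Fix such a $d$. For $a\in p_K$, let $g_a(\beta,e)$ count the neighbours of configuration $e$ whose index $i$ has $\beta(\ell_i)=\beta$. These distributions meet the last two conditions of Definition 4.1.

Among the neighbours of $a$, having index $i$ is expressed by a $\sigma$-formula of depth less than $K$. Every test on $g_a$ is therefore expressed by a formula of depth at most $K$ about $a$. All elements of $p_K$ agree on these formulas, which proves the claim.

Now take all stars supplied by the claim. If one of them contains $\beta(p,\nu,q)$, then applying the claim to $q$ and $(q,\bar\nu,p)$ gives one that contains the reverse.

Finally, let $\pi$ be a type realised in $\mathcal C_d$ for almost all $d$. Each $k$-class splits into finitely many $(k+1)$-classes, so we can successively choose $p_0,p_1,\dots$ with $\pi\in X(p)$. Such types exist, and every $U_{ij}$ belongs to one on side $i$. Hence the set of stars is good. ∎

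### 4.3. The algorithm

**Theorem 4.4.** *Given a basis $\mathcal F$, a vocabulary $\sigma$ and two GP² sentences, it is decidable whether the sentences are $(\mathcal F,\sigma)$-separable over arbitrary structures.*

*Proof.* There are finitely many stars, each with finitely many tests. In Definition 4.1 it suffices to have one distribution for each $\pi$ and one for each pair $(\beta,e)$. Consistency thus amounts to the satisfiability of a Boolean combination of linear constraints.

Start with all consistent stars. Repeatedly delete a star that has a bundle whose reverse occurs in no remaining star. No member of a good set is ever deleted. So a good set exists exactly when the final set is good, and Lemma 4.3 applies. ∎

## 5. Separation over finite structures

Throughout this section we fix a basis $\mathcal F$ and the numbers $m<m'$ from Lemma 2.1.

### 5.1. The sentences

A machine with counters $1,\dots,h$ has finitely many transitions $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$. All counters start at zero. A *run* is a path of transitions from the initial state $q_0$ along which no counter becomes negative and $\mathrm{zero}_j$ is used only when counter $j$ is zero.

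Fix a deterministic machine with $h\ge2$ counters and initial state $q_1$ whose halting problem, for inputs in the first counter, is undecidable [11]. We obtain $M$ by adding a new initial state $q_0$ with the transitions

$$\mathit{load}=(q_0,\mathrm{inc}_1,q_0),\qquad \mathit{go}=(q_0,\mathrm{zero}_2,q_1).$$

A word of transitions is *$n$-initial* if it is a prefix or an extension of $\mathit{load}^n\mathit{go}$. We say that $M$ *halts on $n$* if its $n$-initial runs have bounded length. This property of $n$ is undecidable.

The vocabulary $\sigma$ has one binary predicate $E$. Its unary predicates are:

- the *sorts* agent, entry, exit, leaf, and $j$-flag for $j\in\{*,0,1,\dots,h\}$;
- one predicate for each state and each transition of $M$;
- three predicates $\mathit{Start}$, $\mathit{End}$ and $U$.

For $k\in\{m,m'\}$, let $\Theta_k$ state the following.

1. The relation $E$ is symmetric and irreflexive, and the sorts partition the universe.
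2. The neighbours of an entry are exactly $k$ agents and one exit. The neighbours of an exit are exactly $k$ agents and one entry.
3. An agent has exactly one neighbouring $j$-flag for each $j$. It has no neighbouring exit if it is in $\mathit{Start}$, and exactly one otherwise. It has no neighbouring entry if it is in $\mathit{End}$, and exactly one otherwise.
4. The neighbours of a flag are one agent and either $m$ or $m'$ leaves.

An entry together with its exit is a *gate*. The agents adjacent to the entry are its *inputs*, and those adjacent to the exit are its *outputs*. Let $H_j(x)$ say that the $j$-flag of the agent $x$ has $m'$ leaves. Intuitively, the $H_j$ are bits that a separator cannot read. The last conjunct of $\Theta_k$ is:

5. All inputs and outputs of a gate agree on $H_*$. Every agent in $\mathit{Start}$ satisfies $U\leftrightarrow H_*$.

The sentence $\Psi$ is $\Theta_m$ together with the requirement that every agent in $\mathit{End}$ satisfies $U\leftrightarrow\neg H_*$.

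The sentence $\Phi$ is $\Theta_{m'}$ together with the following.

6. Every agent in $\mathit{End}$ satisfies $U\leftrightarrow H_*$.
7. Every agent carries exactly one state, and every entry carries exactly one transition $(q,\mathit{op},q')$. The inputs of that gate carry $q$ and its outputs carry $q'$.
8. Let $i_j$ and $o_j$ be the numbers of inputs and outputs of a gate that satisfy $H_j$. Then, for $0\le j\le h$,
$$\begin{array}{ll}
o_j=i_j+i_0&\text{if }\mathit{op}=\mathrm{inc}_j,\\
o_j=i_j-i_0&\text{if }\mathit{op}=\mathrm{dec}_j,\\
o_j=i_j=0&\text{if }\mathit{op}=\mathrm{zero}_j,\\
o_j=i_j&\text{otherwise, and in particular for }j=0.
\end{array}$$
9. The agents in $\mathit{Start}$ carry $q_0$ and satisfy none of $H_1,\dots,H_h$. At least one of them satisfies $H_0$.

Both $\Phi$ and $\Psi$ are GC² sentences. In particular, the conditions on gates are finite disjunctions over the possible counts. Each disjunct is stated at the entry, with a nested statement about its exit.

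A *walk* is a sequence $a_0u_1v_1a_1\cdots u_Tv_Ta_T$ of consecutively adjacent elements, where the $a_t$ are agents, the $u_t$ are entries and the $v_t$ are exits. It *spells* $\tau_1\cdots\tau_T$ if each $u_t$ carries $\tau_t$. For a given word, being the first element of such a walk is expressed by a GF² formula of depth $3T$, and so is being the last.

Let $\chi_n$ be the GF² sentence saying that every word of length at most $n+1$ spelled by a walk from $\mathit{Start}$ is $n$-initial. Longer such words are then $n$-initial as well.

### 5.2. The correctness of the reduction

**Lemma 5.1.** *If $M$ halts on $n$, there is $d$ such that no finite model of $\Phi\wedge\chi_n$ realises the same $d$-classes as a model of $\Psi$, finite or infinite.*

*Proof.* Let $T_0$ bound the length of the $n$-initial runs, and put $d=3T_0+4$. Suppose that a finite $\mathcal A\models\Phi\wedge\chi_n$ and some $\mathcal B\models\Psi$ realise the same $d$-classes.

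*Claim.* Let $\theta(x)$ be a GF² formula of depth less than $d$. In $\mathcal A$, all inputs of a gate agree on $\theta$, and so do all its outputs.

Let $u$ be an entry or an exit of $\mathcal A$, and choose $u'$ in $\mathcal B$ with $u\sim_d u'$. Suppose that $\theta$ holds at $k'$ of the $m'$ agents adjacent to $u$, and at $k$ of the $m$ agents adjacent to $u'$.

Both elements have exactly one neighbour that is not an agent. For any $\varepsilon,\delta\in\{0,1\}$ there is therefore a counting term with value $\varepsilon k'+\delta$ at $u$ and $\varepsilon k+\delta$ at $u'$. Substituting these terms into the constraints of $\mathcal F$ gives $k\approx k'$. The same argument for $\neg\theta$ gives $m-k\approx m'-k'$. By Lemma 2.1, $k'\in\{0,m'\}$, which proves the claim.

Choose an agent $a_0$ of $\mathcal A$ that is in $\mathit{Start}$ and satisfies $H_0$. By (2) and (3), we can extend a walk from $a_0$ until it reaches an agent in $\mathit{End}$ or has passed $T_0+1$ gates. Let it spell $w=\tau_1\cdots\tau_T$ and end in $a_T$.

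For $0\le t\le T$, let $V_t$ be the set of agents that occur after $t$ gates on some walk from $\mathit{Start}$ spelling $w$. This set is defined by a GF² formula of depth at most $3T<d$.

Fix $t\ge1$. An agent is an input of at most one gate and an output of at most one gate. Hence a gate has an input in $V_{t-1}$ if and only if it has an output in $V_t$, and in that case it carries $\tau_t$. By the claim, all its inputs then lie in $V_{t-1}$ and all its outputs lie in $V_t$. So the inputs of these gates partition $V_{t-1}$, and their outputs partition $V_t$.

Let $N_j(t)$ be the number of agents in $V_t$ that satisfy $H_j$. Summing (8) over these gates shows that $N_0(t)$ is a constant $N_0$. It is positive because of $a_0$, and it is finite because $\mathcal A$ is finite. We may therefore define

$$c_j(t)=N_j(t)/N_0\qquad(1\le j\le h).$$

These numbers are non-negative, and $c_j(0)=0$ by (9). The summed equations show that $\mathrm{inc}_j$ raises $c_j$ by one, that $\mathrm{dec}_j$ lowers it by one, and that $\mathrm{zero}_j$ occurs only when $c_j=0$. All other operations leave $c_j$ unchanged.

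Together with (7) and (9), this shows that $w$ is a run. It is $n$-initial by $\chi_n$. Thus $T\le T_0$, and $a_T$ is in $\mathit{End}$.

By (5) and (6), the agents $a_0$ and $a_T$ agree on $U$. Since the $d$-class of $a_0$ is realised in $\mathcal B$, that structure also has a walk from $\mathit{Start}$ to $\mathit{End}$ whose endpoints agree on $U$. But $H_*$ is constant along this walk, so $\Psi$ makes its endpoints disagree on $U$. This is a contradiction. ∎

**Lemma 5.2.** *If $M$ does not halt on $n$, then for every $d\ge1$ there are finite models of $\Phi\wedge\chi_n$ and of $\Psi$ that realise the same $d$-classes.*

*Proof.* Take an $n$-initial run $\tau_1\cdots\tau_d$, and let $c_j(t)$ be the value of counter $j$ after $t$ steps. For $\lambda,\mu\in\{0,1\}$ we construct structures $\mathcal A^{\lambda\mu}$ and $\mathcal B^{\lambda\mu}$.

In each of them, the agents are arranged in layers $0,\dots,d$, and those in layer $t$ carry the state reached after $t$ steps. Layers $t-1$ and $t$ are joined by gates carrying $\tau_t$. Each agent has its own flags, and each flag has its own leaves.

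Layer $0$ is $\mathit{Start}$ and layer $d$ is $\mathit{End}$. The predicate $U$ has truth value $\lambda$ on layer $0$ and $\mu$ on layer $d$, and is false elsewhere. The bit $H_*$ has value $\lambda$ at all agents.

In $\mathcal B^{\lambda\mu}$, each layer has $m$ agents and each step has one gate. The bits $H_0,\dots,H_h$ are false.

In $\mathcal A^{\lambda\mu}$, each layer has $m'd$ agents. In layer $t$, exactly one agent satisfies $H_0$, and exactly $c_j(t)$ satisfy $H_j$ for $1\le j\le h$. Layer $t$ is obtained by copying layer $t-1$ with its bits, and each gate joins a block of $m'$ agents to their copies.

If $\tau_t$ increments counter $j$, choose an agent of layer $t-1$ without $H_j$ and set this bit in its copy. Such an agent exists because $c_j(t-1)<d$. If $\tau_t$ decrements counter $j$, choose an agent with $H_j$ and clear the bit in its copy. Since $m'\ge2$, we can put the chosen agent in the same block as the agent satisfying $H_0$. Then (8) holds at every gate. It follows that

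$$\mathcal A^{00}\sqcup\mathcal A^{11}\models\Phi\wedge\chi_n,\qquad \mathcal B^{01}\sqcup\mathcal B^{10}\models\Psi.$$

It remains to compare the $d$-classes. The *position* of an element consists of its sort and the layer or step to which it belongs. For a leaf we also record the sort of its flag. All eight structures have the same positions and the same adjacency between positions.

We show by induction on $k$ that two elements in the same position are $\sim_k$-equivalent, provided that their structures agree on $U$ at all positions within distance $k$. For $k=0$ this is immediate.

For the inductive step, the hypothesis shows that a counting term selects either all or none of the neighbours in each adjacent position, in the same way for both elements. An agent or a leaf has exactly one neighbour in each adjacent position, so the terms have equal values. An entry, an exit or a flag has one neighbour in one adjacent position, and $m$ or $m'$ neighbours in the other. Each term then has the form $\varepsilon z+\delta$, where $z\in\{m,m'\}$ is this last number. Since $m\approx m'$, the two elements agree on all constraints of $\mathcal F$.

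The positions of $\mathit{Start}$ and $\mathit{End}$ are at distance $3d$, so every position is at distance more than $d$ from one of them. At positions this far from $\mathit{End}$, the structures $\mathcal A^{\lambda\lambda}$ and $\mathcal B^{\lambda,1-\lambda}$ realise the same $d$-class. At positions this far from $\mathit{Start}$, so do $\mathcal A^{\mu\mu}$ and $\mathcal B^{1-\mu,\mu}$. These cases cover every element of both unions. ∎

Lemmas 3.1, 5.1 and 5.2 show that $\Phi\wedge\chi_n$ and $\Psi$ are finitely $(\mathcal F,\sigma)$-separable exactly when $M$ halts on $n$. This proves the main result.

**Theorem 5.3.** *For every basis $\mathcal F$, there are fixed GC² sentences $\Phi$ and $\Psi$, over a vocabulary $\sigma$ with one binary predicate, for which the following problem is undecidable. Given a GF² sentence $\chi$ over $\sigma$, are $\Phi\wedge\chi$ and $\Psi$ finitely $(\mathcal F,\sigma)$-separable?*

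One might hope to strengthen a sentence once, so that the algorithm of [10] afterwards gives the answers for its finite models under any added counting-free constraints. This is impossible even with extra predicates and with no bound on the size of the new sentence.

**Corollary 5.4.** *There is a GC² sentence $\Phi$ over a vocabulary $\sigma$ such that no GP² sentence $\Phi^*$, over any vocabulary containing $\sigma$, satisfies*

$$\Phi\wedge\chi\text{ has a finite model}\iff\Phi^*\wedge\chi\text{ has a model}$$

*for all GF² sentences $\chi$ over $\sigma$.*

*Proof.* Take the sentences constructed for $\mathcal F=\{z\ge1\}$, and suppose that $\Phi^*$ exists. The set of $d$-classes realised in a structure is described by a GF² sentence. Hence the same such sets arise from the finite models of $\Phi\wedge\chi_n$ and from the arbitrary models of $\Phi^*\wedge\chi_n$.

By Lemmas 3.1, 5.1 and 5.2, the sentences $\Phi^*\wedge\chi_n$ and $\Psi$ are then $(\mathcal F,\sigma)$-separable over arbitrary structures exactly when $M$ halts on $n$. This contradicts Theorem 4.4. ∎

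### 5.3. Comparison with the approach by Kuijer et al.

Two ideas above come from [9]. A small degree in one structure can force elements of the other to be indistinguishable, and numbers of indistinguishable elements can represent counters. The logics proved undecidable there have nominals or unguarded counting, so they can fix the size of a set.

GP² cannot do this, since a model may be replaced by any number of disjoint copies of itself. We therefore store each counter as a ratio, and finiteness is what makes the division meaningful. Two further ingredients complete the proof. The bit $H_*$ permits an infinite run to be cut off in a finite model, while making every early cut visible to a separator. Lemma 2.1 extends the argument from counting-free separators to every basis.

## 6. Elimination schemes for finite satisfiability

We now return to satisfiability. Let $\Psi$ be any sentence in normal form, and let $X$ be a set of vertices of $G_\Psi$. We put $\mathrm{sat}_\Psi(X)=1$ if $\Psi$ has a model whose unary types all lie in $X$, and $\mathrm{fin}_\Psi(X)=1$ if it has a finite such model. Otherwise these values are $0$.

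**Definition 6.1.** An *elimination scheme* for $\Psi$ of *length* $s$ and *width* $b$ is a sequence of $s$ registers, each ranging over a partially ordered set with at most $2^b$ elements, such that:

- the first registers are bits, ordered by $0<1$, that record which vertices belong to $X$;
- every other register is a monotone function of some earlier registers, whose ranges have a product of size at most $2^b$;
- the last register is a bit, called the output.

Monotonicity means that deleting a type never revives anything. The scheme may depend arbitrarily on $\Psi$, and its functions need not be efficiently computable. For instance, it may test reachability, propagate numerical labels by sums, minima and maxima, or apply any monotone test to $b$ edges at a time.

**Lemma 6.2.** *The function $\mathrm{sat}_\Psi$ has an elimination scheme of width $2$ and length $2^{|\Psi|^{O(1)}}$.*

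*Proof.* We unroll the algorithm of Lu and Tan. Let $D$ initially contain all edges between vertices of $X$. Call an edge $e$ *supported* if its source has a behaviour that is positive on $e$ and zero outside $D$. In each round, keep the edges $e$ for which both $e$ and $\bar e$ are supported.

The set $D$ stabilises after at most $2^{O(|\Psi|)}$ rounds. By [10, Theorem 4.10], $\mathrm{sat}_\Psi(X)=1$ exactly when an edge remains or some vertex of $X$ has the zero behaviour.

By [10, Corollary 2.3], a solvable system of $t$ linear constraints with coefficients at most $C$ has a solution with $O(t\log(2tC))$ non-zero entries. It therefore suffices to consider behaviours that are non-zero on polynomially many edges. Being supported is then a disjunction of $2^{|\Psi|^{O(1)}}$ conjunctions of the bits that describe $D$. ∎

For the lower bound we use the following result.

**Theorem 6.3** (Cavalar, Göös, Riazanov, Sofronova and Sokolov [5])**.** *There is $c>0$ such that, for all large $N$, every monotone Boolean circuit deciding whether a subgraph of $K_{N,N}$ has a perfect matching has size at least $2^{N^c}$.*

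**Theorem 6.4.** *There are $c>0$ and GC² sentences $\Psi_n$ in normal form, with $O(n)$ predicates and of length polynomial in $n$, such that the following holds for all large $n$. Every elimination scheme of length $s$ and width $b$ that computes $\mathrm{fin}_{\Psi_n}(X)$ for all $X$ satisfies*

$$\log_2s+3b\ \ge\ 2^{cn}.$$

*Proof.* Let $N=2^n$. Using $2n$ unary predicates, give every element a *row* and a *column* in $\mathbb Z_N$. The sentence $\Psi_n$ says that:

- the binary relations $R$ and $S$ have no loops;
- every element has exactly one successor and one predecessor in each of them;
- $R$ increases the row by one, and $S$ increases the column by one.

For the normal form we add predicates for the two converse relations and one unary predicate that holds everywhere. The vertices of $G_{\Psi_n}$ then correspond to $\mathbb Z_N\times\mathbb Z_N$. A set $X$ of vertices is thus a bipartite graph between rows and columns.

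We claim that $\mathrm{fin}_{\Psi_n}(X)=1$ exactly when $X$ has a perfect matching. Given a perfect matching, take its pairs as the universe. Let $R$ lead to the pair in the next row, and let $S$ lead to the pair in the next column. This is a finite model.

Conversely, let $\mathcal A$ be a finite model with types in $X$. Since $R$ and $S$ are bijections, every row and every column contains $|A|/N$ elements. The elements of any $k$ rows therefore occupy at least $k$ columns. Hall's theorem gives a perfect matching in $X$.

Finally, we turn a scheme into a monotone circuit with a wire $[\rho\ge v]$ for each register $\rho$ and each value $v$. If $\rho=f(\rho_1,\dots,\rho_k)$, monotonicity gives

$$[\rho\ge v]\ =\bigvee_{f(v_1,\dots,v_k)\ge v}\ \ \bigwedge_{i=1}^k[\rho_i\ge v_i].$$

Arguments with only one possible value can be omitted, so $k\le b$. The circuit has size at most $s\cdot2^b\cdot2^b\cdot(b+1)\le s\,2^{3b}$. Theorem 6.3 completes the proof. ∎

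**Remark 6.5.** Theorem 6.4 applies to monotone schemes that are correct for every $X$. Its parameter is the number of predicates, as in the bound of [10] on the number of solver calls. It gives no lower bound for unrestricted algorithms, so it is consistent with the exponential-time algorithm of [4].

## 7. Concluding remarks

In this paper we compared the reach of type elimination over arbitrary and over finite structures. Over arbitrary structures it decides separability of GP² sentences in every fragment given by a finite basis. Over finite structures each of these problems is undecidable. Finite satisfiability itself admits no monotone elimination scheme of exponential length and polynomial width that works for every initial set of types.

The undecidability proof needs two numbers that the separators cannot distinguish. It therefore does not cover separation by GC² sentences with unrestricted thresholds. We leave the decidability of that problem over finite structures open.
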